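# Minimum Broadcast Age of Information in Dense Wireless Networks with FCFS Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the broadcast age of information (BAoI) of Wang and Dong can be made when CSMA/CA is replaced by an arbitrary schedule. The nodes form a Poisson process with $\lambda$ nodes per transmit disc, on a square whose side is polynomial in $\lambda$. Each node generates one update at a random slot of each frame and sends all its updates in order. Only neighbors collide. We prove that, as $\lambda\to\infty$, the minimum average BAoI over all frame lengths and all offline schedules is
$$\frac{7\sqrt3}{24\pi}\lambda+\Theta(\lambda^{2/3}).$$
A centralized causal schedule attains this up to a factor $O(\ln\lambda)$ in the second term. The exponent comes from a heavy-traffic law. At load $1-\varepsilon$ relative to the hexagonal packing, with $\varepsilon$ at least a constant multiple of $\lambda^{-1/2}\ln\lambda$, the least age that queueing adds under offline scheduling is $\Theta(\varepsilon^{-2})$.

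## I. Introduction

Age of information measures the freshness of the newest update held by a receiver [1]. For networks in which every node informs its surroundings, Wang and Dong [2] introduced a transmitter-side version, the BAoI. They evaluated it for CSMA/CA in a Poisson network through an approximate transmission model. They found that it grows with node density and is smallest at an intermediate frame length. This raises a question:

- How much of this age is due to CSMA/CA, and how much is forced by the geometry and the random generation times?

Work on age in Poisson networks has analyzed or optimized particular families of random access policies [3]–[5]. Lower bounds for general schedulers, such as those in [6], [7], are derived from long-run service rates and do not capture the queueing term studied here. The first-order capacity of our network follows from the chromatic number of dense random geometric graphs, which is governed by the hexagonal packing [8]. That result is the source of our leading constant.

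For delay at load $1-\varepsilon$, Lotfinezhad and Marbach [9] obtain $O(\varepsilon^{-3})$ for a CSMA variant on a grid by mean-field methods, and review $O(\varepsilon^{-1})$ bounds for max-weight scheduling. Those bounds address growing network size, whereas we need bounds that are uniform in the density. The closest analogues of our heavy-traffic law are the inverse-square law for dynamic vehicle routing [10] and the tradeoff between stock and distance in dynamic spatial matching [11]. Neither has an exclusion constraint between simultaneous services.

In this paper, we keep the traffic and collision rule of [2] and optimize over all schedules. We determine the exact order of the queueing term, and from it the second-order term of the optimal BAoI. To our knowledge, neither was known. The lower bound rests on counting nearly optimal disc packings. The matching upper bound uses advance knowledge of the generation slots, and its causal version loses a logarithmic factor in the second-order term.

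Section II gives the model, and Section III studies the sets of nodes that can transmit together. Section IV states the main results, Section V compares them with CSMA/CA, and Section VI concludes. Proofs are in the Appendix.

## II. System Model

We take the transmit range as the unit of length. The node set $\Phi$ is a Poisson process of density $\rho$ on $[0,L]^2$, and $\lambda=\pi\rho$. The side $L$ is an integer with $\lambda\le L\le\lambda^\beta$, where $\beta>1$ is fixed. A finite region is necessary, since an infinite Poisson network contains cliques that overload any frame length.

Time is slotted, and a frame has $T$ slots. In every frame, each node generates one update in an independent, uniformly chosen slot. Updates are served first-come-first-served (FCFS) and are never discarded. A transmission takes one slot. It succeeds if and only if no other node at distance less than one transmits in that slot.

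An update generated in slot $g$ can be sent in any slot $d>g$. Its *delay* is $d-g$, and it is *pending* in slots $g,\dots,d-1$.

A *schedule* selects the transmitters of each slot. An *offline* schedule may use $\Phi$ and all generation slots. A *causal* schedule may use $\Phi$, past generation slots and independent randomness. A lower bound for offline schedules therefore applies to every access protocol in this model.

**Definition 1.** Let $U_x(m)$ be the generation slot of the latest update that node $x$ has broadcast by the end of slot $m$, or zero if there is none. The average BAoI is
$$\bar\Delta=\limsup_{M\to\infty}\frac1{M|\Phi|}\sum_{x\in\Phi}\sum_{m=1}^M\big(m-U_x(m)\big).$$

We write
$$N=\frac{\sqrt3}{2}\rho=\frac{\sqrt3}{2\pi}\lambda,\qquad \varepsilon_*=\frac{\ln N}{\sqrt N}.$$
Thus $N$ is the mean number of nodes per point of the unit hexagonal lattice, and $N/T$ is the load. Throughout, $N$ is large. The positive constants $c,C$ depend at most on $\beta$ and may change from line to line.

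## III. Transmission Efficiency of the Network

Call a set with all pairwise distances at least one a *packing*. Embed the network in the square torus of side $\ell=L+1$, and put $K=2\ell^2/\sqrt3$. The successful transmitters of a slot form a packing of this torus.

Our first result shows that a nearly optimal packing cannot take even a quarter of its points from a sparse random set. The remaining points may be placed anywhere.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\ell\ge10$ and $1/\ell\le\delta\le1/10$, with $\ell/\delta$ an integer. Let $\Psi$ be a Poisson process on the torus with intensity at most $c_0\delta^{-2}$. Every packing has at most $K$ points. With probability at least $1-e^{-K}$, every packing with at least $(1-\delta)K$ points has fewer than $K/4$ points in $\Psi$.*

*Proof.* See Appendix A.

We next describe an efficient transmission pattern. Suppose that $\varepsilon=1-N/T\in[\varepsilon_*,1/2]$, and set
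$$n=\lceil64/\varepsilon\rceil,\qquad h=1/(n-8).$$
Let $e_1,e_2$ be unit vectors at an angle of $60^\circ$. For $s\in\mathbb Z^2$, *cell* $s$ is the rhombus with corner $h(s_1e_1+s_2e_2)$ and sides $he_1,he_2$. Its *color* is $s\bmod n$.

An *epoch* has $kn^2+1$ slots, where $k$ is a multiple of 8 chosen later. Each color receives $k$ slots, and the last slot is spare. In a slot of its color, a cell may activate any one node within distance $4h$ of its corner. Distinct corners of one color are at least $nh$ apart. The activated nodes are therefore at least $(n-8)h=1$ apart, and all succeed.

## IV. BAoI of the Network

### A. Queueing Model

For an update $u$, let $X_u<2T$ be the time since the previous generation at the same node, or since time zero for a first update. Define
$$\Delta_0(T)=\frac{7T^2-1}{12T}-\frac12 .$$

**Proposition 2.** *Almost surely, every schedule satisfies $\bar\Delta=\Delta_0(T)+\Gamma$, where*
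$$\Gamma=\limsup_{M\to\infty}\frac1{M|\Phi|}\sum_{m=1}^M\ \sum_{u\text{ pending in slot }m}X_u. \tag{1}$$

*Proof.* See Appendix B.

To make $\Gamma$ small, we distribute the updates evenly among the cells. We use the theorem of Leighton and Shor [12], in the form given by [13, Theorem 2.5 and (6)]. Take $q$ independent uniform points in a unit square. With probability at least $1-C\exp(-(\ln q)^{3/2}/C)$, the square can be partitioned into regions of area $1/q$, one per point, each lying within distance $C(\ln q)^{3/4}/\sqrt q$ of its point.

Call $\Phi$ *regular* if each of the $L^2$ unit squares has such a partition and contains between $(1-\varepsilon_*/2)\rho$ and $(1+\varepsilon_*/2)\rho$ nodes. By the Poisson tail bound and a union bound, $\Phi$ is regular with probability tending to one.

Fix a regular $\Phi$. Give every update an independent uniform *virtual position* in the region of its node. This position is within $o(\varepsilon_*)\le h$ of the node. The mean number of virtual positions in one cell during one epoch is at most
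$$\Big(1+\frac\varepsilon2\Big)\frac\rho T\cdot\frac{\sqrt3}2h^2(kn^2+1)\le k\,\frac{(1-\varepsilon/2)(1+\varepsilon/8)}{1-\varepsilon/4}\le\Big(1-\frac\varepsilon8\Big)k .$$

Choose $\kappa\in\{k,(1-\varepsilon/8)k\}$. Add independent Poisson numbers of dummy updates so that this mean equals $\kappa$ for every cell of the plane and every epoch. For the analysis, extend the arrivals to negative times. Let $a_z$ be the resulting count at $z=(s,t)\in\mathbb Z^3$, where $s$ is the cell and $t$ is the epoch.

An update that lands at $z$ with probability $p_z$ contributes the factor $1+\sum_zp_z(e^{\theta_z}-1)$ to the moment generating function. Different updates are independent. Hence, for every finitely supported real array $(\theta_z)$,
$$\mathbb E\exp\Big(\sum_z\theta_za_z\Big)\le\exp\Big(\kappa\sum_z(e^{\theta_z}-1)\Big). \tag{2}$$

At the end of its epoch, an update is *assigned* to the cell containing its virtual position or to one of the four adjacent cells. Its node is then within $(2+\sqrt3)h<4h$ of the corner of the assigned cell. Each cell keeps a queue and serves it in the slots of its color, staying silent when it serves a dummy.

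When a cell calls for an update, the node sends its oldest pending update instead. This respects FCFS and leaves the number of pending updates at each node unchanged.

**Proposition 3.** *Let $\kappa=k$, where $k$ is a sufficiently large absolute constant. Almost surely there is an offline assignment under which the time-average number of pending updates assigned to each cell is at most $C$.*

*Proof.* See Appendix C.

**Proposition 4.** *Let $\kappa=(1-\varepsilon/8)k$ and $k=8\lceil C_1\ln^3N\rceil$, with $C_1=C_1(\beta)$ sufficiently large. There is a causal rule that assigns each real update to a cell or to one overflow queue served in the spare slots. Under this rule, each cell has at most $2k$ pending updates, and the time-average number of pending overflow updates is almost surely at most $C$.*

*Proof.* See Appendix D.

### B. Broadcast Age of Information

The following theorems hold on an event for $\Phi$ whose probability tends to one as $\lambda\to\infty$. On that event, they hold almost surely over the generation slots and the scheduler's randomness.

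**Theorem 1.** *For every frame length $T$ with $\varepsilon=1-N/T\in[\varepsilon_*,1/2]$:*

1. *every offline schedule has $\bar\Delta\ge\Delta_0(T)+c\,\varepsilon^{-2}$;*
2. *some offline schedule has $\bar\Delta\le\Delta_0(T)+C\varepsilon^{-2}$;*
3. *some causal schedule has $\bar\Delta\le\Delta_0(T)+C\varepsilon^{-2}\ln^3N$.*

*Proof.* See Appendix E.

**Theorem 2.** *The infimum of $\bar\Delta$ over all frame lengths and offline schedules is*
$$\frac7{12}N+\Theta(N^{2/3}),$$
*and every optimal frame length is $N+\Theta(N^{2/3})$. Over causal schedules, the infimum lies between $\frac7{12}N+cN^{2/3}$ and $\frac7{12}N+CN^{2/3}\ln N$.*

*Proof.* See Appendix F.

**Remark 1.** The exponents can be read as follows. At load $1-\varepsilon$, the transmitters must form a locally hexagonal pattern to precision about $\varepsilon$. This requires about one waiting update in each area $\varepsilon^2$, and hence a delay of order $\varepsilon^{-2}$. The longer frame that provides this slack costs an age of order $\varepsilon N$. The two costs balance at $\varepsilon\approx N^{-1/3}$.

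## V. Numerical Results

We compare leading constants with the equivalent transmission model of [2], for a fixed minimum window $w_{\min}\ge2$. Its transmission and collision probabilities satisfy $p_{\rm cl}<1/2$ and
$$p_{\rm tx}=\frac{2(1-2p_{\rm cl})}{w_{\min}(1-p_{\rm cl})+1-2p_{\rm cl}},\qquad p_{\rm cl}=1-\frac{e^{-\lambda p_{\rm tx}}}{(1-p_{\rm tx})^2}+o(1).$$
The second equation forces $p_{\rm tx}=O(1/\lambda)$, and the first then gives $p_{\rm cl}\to1/2$. The service rate is therefore $\mu=(1-p_{\rm cl})p_{\rm tx}\sim\ln2/(2\lambda)$.

Stability requires $T\ge1/\mu$. Each update is pending for at least its service time, which is independent of $X_u$, so $\Gamma\ge1/\mu$. Thus $\bar\Delta\ge(19/12-o(1))/\mu$ in that model.

| Leading order as $\lambda\to\infty$ | Frame length | Average BAoI |
|---|---|---|
| CSMA/CA as modeled in [2] | at least $2.88\lambda$ | at least $4.56\lambda$ |
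| Optimum, causal or offline | $0.276\lambda$ | $0.161\lambda$ |

Central scheduling with known positions improves on this prediction by a factor of more than 28.

## VI. Conclusion

We have found the leading constant of the minimum BAoI in dense Poisson networks with FCFS queues and, for offline schedules, the exact order of the second term. For causal schedules, the second term is determined up to a factor $O(\ln\lambda)$. Whether this factor can be removed, and how closely distributed protocols can approach the optimum, remain open.

## Appendix

We use three auxiliary facts. Write $f(A)=\sum_{z\in A}(a_z-\kappa)$, and let $\partial A$ be the set of lattice edges with exactly one endpoint in $A$.

*Concentration.* By (2) and the inequality $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$, any sum over at most $v$ distinct vertices with fixed signs satisfies
$$\Pr\Big\{\sum\pm(a_z-\kappa)\ge y\Big\}\le e^{-y^2/(4kv)},\qquad 0\le y\le2kv. \tag{3}$$

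*Dyadic expansion.* Let $A\subset\mathbb Z^d$ be finite, where $d=3$, or $d=2$ for a single epoch. Let $\mathcal D_j$ be the dyadic cubes of side $2^j$. Write $Q'$ for the parent of $Q$, and put $\alpha_Q=|A\cap Q|/|Q|$. Telescoping gives
$$f(A)=\sum_{j<J}\sum_{Q\in\mathcal D_j}(\alpha_Q-\alpha_{Q'})f(Q)+\sum_{Q\in\mathcal D_J}\alpha_Qf(Q). \tag{4}$$
For $Q\in\mathcal D_j$, we also have
$$|\alpha_Q-\alpha_{Q'}|\le2^{-j(d-1)}\,\#\{\text{edges of }\partial A\text{ inside }Q'\}. \tag{5}$$
Indeed, translating one child of $Q'$ to an adjacent child along straight paths uses each edge at most $2^j$ times. Any two children are related by such translations in distinct directions, and $\alpha_{Q'}$ is the average over the children.

*Flows.* Give the directed edges of a countable, locally finite graph finite integer capacities. Suppose that every finite vertex set $A$ satisfies
$$\sum_{z\in A}(a_z-k)\le\text{total capacity of the edges leaving }A. \tag{6}$$
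Then there is an integer flow within these capacities such that $a_z$ minus the net outflow is at most $k$ at each $z$. On a finite graph, this is the max-flow min-cut theorem, with source edges of capacity $a_z$ and sink edges of capacity $k$. On an infinite graph, apply that theorem to increasing finite sets whose exterior is merged into the sink, and take a pointwise convergent subsequence.

### A. Proof of Proposition 1

Every packing extends to a maximal one, so it suffices to consider maximal packings $P$. We start from the Delaunay proof of Thue's theorem [14] and keep track of its slack.

*Triangles.* Take a periodic Delaunay triangulation of the lift of $P$ to the plane. It has $2|P|$ triangles on the torus. By maximality, each has circumradius less than one. Its sides therefore lie in $[1,2]$, and each of its angles exceeds $30^\circ$. So its largest angle $\gamma$ lies in $[60^\circ,120^\circ]$. If $b,b'$ are the sides at that angle, the *excess* of the triangle is
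$$\eta=\text{area}-\frac{\sqrt3}4=\frac12(bb'-1)\sin\gamma+\frac12\Big(\sin\gamma-\frac{\sqrt3}2\Big). \tag{7}$$
Both terms are nonnegative, and the excesses sum to $\ell^2(1-|P|/K)$. This proves $|P|\le K$. From now on assume $|P|\ge(1-\delta)K$, so that the total excess is at most $\delta\ell^2$.

By (7), $b$ and $b'$ equal $1+O(\eta)$, and $\gamma$ is within $O(\eta)$ of $60^\circ$ or $120^\circ$. View the vertices as complex numbers $x_1,x_2,x_3$, in any order. Then
$$x_3-x_1=\zeta(x_2-x_1)+O(\eta) \tag{8}$$
for some $\zeta$ in a fixed finite set.

*Counting.* Divide the torus into square pixels of side $\delta$. Walk around a spanning tree of the dual graph of the triangulation. The walk has at most $4K$ steps and enters each triangle at most three times.

Record the pixels of the first triangle's vertices, for which there are at most $(\ell/\delta)^6\le\ell^{12}$ choices. At each step, record:

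- which of the three edges is crossed;
- the value $\zeta$ in (8), with $x_3$ the new vertex;
- the integer $q=1+\lfloor\eta/\delta\rfloor$ of the new triangle;
- the pixel of the new vertex.

By (8), the last item has at most $Cq^2\le Ce^q$ possible values given the earlier data. The integers $q$ sum to at most $4K+3\ell^2\le7K$, so there are at most $2^{7K}$ sequences of them. Hence there are at most $e^{CK}$ records, with $C$ absolute. Each record determines the set of pixels occupied by $P$.

Distinct points of $P$ occupy distinct pixels. For a fixed set of at most $K$ pixels, the probability that at least $K/4$ of them meet $\Psi$ is at most $2^Kc_0^{K/4}$. A union bound over the records completes the proof when $c_0$ is small enough. ∎

### B. Proof of Proposition 2

Let $G_x(m)$ be the latest generation slot of node $x$ up to slot $m$, or zero if there is none. Under FCFS, $G_x(m)-U_x(m)$ is the sum of $X_u$ over the pending updates of $x$. This part of the age gives $\Gamma$.

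A gap $X$ between generations is $T$ plus the difference of two independent uniform variables on $\{1,\dots,T\}$. Hence $\mathbb EX=T$ and $\mathbb EX^2=(7T^2-1)/6$, as in [2]. By the ergodic theorem, the time average of $m-G_x(m)$ converges to $\mathbb E[X(X-1)]/(2T)=\Delta_0(T)$. ∎

### C. Proof of Proposition 3

Call a vertex $z$ *poor* if $a_z<k/2$. Call a finite nonempty set $S\subset\mathbb Z^3$ *solid* if it and its complement are connected. Let $V(S)$ be the set of endpoints of the edges in $\partial S$, and let $p(S)$ count the poor vertices in $V(S)$. Define
$$w(S)=|f(S)|+\frac k2p(S)-\frac k8|\partial S|,\qquad Y_z=\sup_{S\text{ solid},\ z\in V(S)}w(S)_+ .$$

**Step 1: $\mathbb EY_z\le C$.** We adapt the coarse-graining of Fisher, Fröhlich and Spencer [15]. Fix $z$ and $\sigma$, and consider all solid sets $S$ with $z\in V(S)$ and $|\partial S|=\sigma$.

The outer vertex boundary of a solid set is connected under $\ell^\infty$ adjacency [16, Lemma 2], and hence so is $V(S)$. Since $|V(S)|\le2\sigma$, some walk from $z$ covers $V(S)$ in $4\sigma$ steps of $\ell^\infty$ length at most one. There are at most $27^{4\sigma}$ such walks.

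Taking $\theta=-1$ in (2) shows that $q$ given vertices are all poor with probability at most $e^{-kq/8}$. Take a union bound over the walks and the subsets of their vertices. For large $k$, with probability at least $1-e^{-\sigma}$, all our sets satisfy
$$p(S)\le\sigma/8. \tag{9}$$

Next apply (4) to $S$ with $J=\lfloor\log_4\sigma\rfloor$, and let $x_Q$ be the coefficient of $f(Q)$. At every level $j\le J$,
$$|x_Q|\le1,\qquad\sum_{Q\in\mathcal D_j}|x_Q|\le8\sigma4^{-j},$$
and $x_Q=0$ unless $Q'$ meets $V(S)$. For $j<J$, these facts follow from (5). For $j=J$, they follow from the lattice isoperimetric inequality $|S|\le(\sigma/6)^{3/2}<8^J$.

Put $b=\lceil8\sigma4^{-j}\rceil\le9\sigma4^{-j}$. The contribution of level $j$ is at most, in absolute value, the sum of $|f(Q)|$ over some family of at most $b$ cubes whose parents meet $V(S)$.

We count these families over all $S$. List the cubes in the order in which the walk first visits their parents, repeating the last cube to obtain $b$ entries. Index level-$j$ cubes by $\mathbb Z^3$, and start from the cube containing $z$. The successive index differences have total $\ell^\infty$ length at most
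$$4\sigma2^{-j}+3b\le4\cdot2^jb .$$
Together they form an integer vector of dimension $3b$ and $\ell^1$ norm at most $12\cdot2^jb$. There are at most $(C2^j)^{3b}$ such vectors. With a sign for each cube, there are at most $\exp(C(j+1)\sigma4^{-j})$ signed families, where $C$ does not depend on $k$.

Each family covers at most $9\sigma2^j$ vertices. By (3), its signed sum exceeds
$$y_j=k\sigma2^{-j/4}/112$$
with probability at most $\exp(-ck\sigma2^{-3j/2})$, where $c$ does not depend on $k$. For large $k$, the union bound at level $j$ is therefore at most $\exp(-\sigma2^{-3j/2})\le\exp(-\sigma^{1/4})$.

Outside these events, $|f(S)|\le\sum_jy_j\le k\sigma/16$. Together with (9), this gives $w(S)\le0$. So the probability that any of our sets has $w(S)>0$ is at most $(J+2)e^{-\sigma^{1/4}}$.

In all cases, $w(S)$ is at most the sum of $a_{z'}+2k$ over the box of radius $2\sigma$ about $z$. By (2), this sum has $L^2$ norm $O(\sigma^3)$. The Cauchy–Schwarz inequality gives
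$$\mathbb EY_z\le\sum_\sigma C\sigma^3(2+\log_4\sigma)^{1/2}e^{-\sigma^{1/4}/2}\le C.$$

**Step 2: a flow.** Give each spatial edge leaving $z$ capacity zero if $z$ is poor, and $k/8$ otherwise. Give the forward time edge from $z$ capacity $k/8+Y_z$, and the backward time edge capacity $k/8$. We verify (6) for a finite set $A$.

Each component of $A$ is a solid set, obtained by filling its holes, minus those holes. The holes are also solid. Hence $f(A)=\sum_i\pm f(S_i)$ for solid sets $S_i$ whose edge boundaries partition $\partial A$.

Each $\partial S_i$ contains a forward time edge that leaves $A$ from some $z\in V(S_i)$. For a filled component, take an edge leaving a latest vertex. For a hole, take an edge entering an earliest vertex. A poor vertex removes at most $k/2$ of capacity. The edges of $\partial S_i$, directed out of $A$, thus have total capacity at least
$$\frac k8|\partial S_i|-\frac k2p(S_i)+Y_z\ge|f(S_i)|.$$
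Summing over $i$ proves (6).

**Step 3: the queues.** Assign updates according to the spatial part of the flow. A poor vertex sends nothing, and any other vertex sends at most $k/2$. Every vertex can therefore use its own updates, and no update moves by more than one cell.

Fix a cell $s$. Let $a'_t$ be the number of updates of epoch $t$ assigned to it, and let $g_t$ be the net flow from $(s,t)$ to $(s,t+1)$. Then
$$a'_t\le k+g_t-g_{t-1},\qquad -k/8\le g_t\le k/8+Y_{(s,t)}.$$
Let $R_t$ be the number of updates from epochs $1,\dots,t$ still queued after epoch $t+1$. It obeys $R_t=(R_{t-1}+a'_t-k)_+$, so
$$R_t=\max_{0\le t'\le t}\sum_{t'<\tau\le t}(a'_\tau-k)\le k/4+Y_{(s,t)}.$$
During epoch $t+1$, the number of pending updates of this cell is at most
$$R_{t-1}+a'_t+a'_{t+1}\le3k+Y_{(s,t)}+Y_{(s,t+1)}.$$
Arrivals in successive blocks of $T$ epochs are i.i.d., and the definition of $Y$ commutes with time shifts. The ergodic theorem and Step 1 complete the proof. ∎

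### D. Proof of Proposition 4

Let $J=\lceil\log_2n\rceil$. Group the cells into dyadic blocks of side $2^J$, and keep the blocks that meet the network. Call an epoch *good* if every dyadic square $Q$ of side $2^j$ in these blocks satisfies
$$|f(Q)|\le2^jk/(32J).$$
By (3), a given square violates this with probability at most $2\exp(-k/(4096J^2))$. There are polynomially many squares, and $J=O(\ln N)$. By choosing $C_1$ large, we can thus bound the probability of a bad epoch by $p=N^{-B}$ for any fixed $B$.

*Good epochs.* Every cell has at least $k/2$ updates. Let $A$ be a subset of one block, and count in $\partial A$ only edges inside that block. By (4) and (5),
$$f(A)\le\frac k8|\partial A|+\frac{k|A|}{32J2^J}\le\frac k8|\partial A|+\frac{\varepsilon k}8|A|.$$
This is (6) for the block, with all capacities $k/8$. Moves to adjacent cells therefore leave at most $k$ updates in each cell. These moves can be computed at the end of the epoch, and all the updates are served in the next one. So a cell has at most $2k$ pending updates.

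*Bad epochs.* All real updates of a bad epoch join the overflow queue. Let $Z_t$ be its input from epoch $t$. Then $Z_t\le Z:=N^{2\beta+3}$ and $\Pr\{Z_t>0\}\le p$. Inputs in one residue class modulo $H=T+1$ are independent, since they involve disjoint frames.

Let $\Sigma_q$ be a sum of $q$ consecutive inputs, and put $\theta=1/(HZ)$. If $p\le1/(4Z)$, Hölder's inequality over the residue classes gives
$$\mathbb Ee^{\theta\Sigma_q}\le(1+2p)^{q/H}\le e^{\theta q/2}.$$
Consequently,
$$\mathbb E(\Sigma_q-q)_+\le\min\{qpZ,\ \theta^{-1}e^{-\theta q/2}\}\le(qpZ/\theta)^{1/2}e^{-\theta q/4}.$$
The sum over $q$ is at most $\sqrt p$ times a fixed power of $N$. Choose $B$ so that both this sum and $pZ$ are at most one.

The overflow queue serves one update per epoch. By the recursion used in Appendix C, its number of pending updates during epoch $t+1$ is at most
$$Z_t+Z_{t+1}+\sum_{q\ge1}(\Sigma_q-q)_+,$$
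where the sums $\Sigma_q$ end at epoch $t-1$. This bound has mean at most three, and the ergodic theorem applies as before. ∎

### E. Proof of Theorem 1

*Upper bounds.* For regular $\Phi$ and $T\le2N$, we have $2T/|\Phi|\le C/L^2$. Only $O(L^2n^2)$ cells can receive real updates. Since $X_u<2T$, equation (1) and Propositions 3 and 4 give $\Gamma\le Ckn^2$ in both cases. This proves parts 2 and 3.

*Lower bound.* We prove $\Gamma\ge c\varepsilon^{-2}$ for every $T\le2N$, with $\varepsilon=\max\{1-N/T,\varepsilon_*\}$. All delays are at least one, so $\Gamma\ge1$. We may therefore assume that $\varepsilon$ is below a small absolute constant, and that $\Gamma<\infty$.

The number of pending updates falls by at most $|\Phi|$ per slot. If it were at least a fixed multiple of $M$ at infinitely many times $M$, then (1) would be infinite. Hence it is $o(M)$, and the long-run throughput equals the arrival rate $|\Phi|/T$. Regularity and $L\ge\lambda$ give
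$$(1-2\varepsilon)K\le|\Phi|/T\le K,\qquad T\ge(1-\varepsilon_*)N. \tag{10}$$
In particular, we need only consider frame lengths with $\rho/T\le2$.

Choose $\delta\in[40\varepsilon,41\varepsilon]$ with $\ell/\delta$ an integer, and let $W=\lfloor c_0/(2\delta^2)\rfloor\ge1$. Let $\Psi_m$ be the set of nodes that generate an update in slots $m-W,\dots,m-1$. Before conditioning on $\Phi$, this is a Poisson process of intensity at most $\rho W/T\le c_0\delta^{-2}$.

Call slot $m$ *exceptional* if the conclusion of Proposition 1 fails for $\Psi_m$. Given $\Phi$, the long-run fraction of exceptional slots is almost surely a constant, and the mean of this constant is at most $e^{-K}$. By Markov's inequality and a union bound, with probability tending to one it is at most $1/20$ for all the frame lengths considered. This event does not depend on the schedule.

Call a slot *thin* if it has fewer than $(1-\delta)K$ successes. By (10), thin slots have upper density at most $2\varepsilon/\delta\le1/20$.

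An update sent in slot $m$ with delay at most $W$ comes from a node of $\Psi_m$. A slot that is neither thin nor exceptional carries fewer than $K/4$ such updates. Their long-run rate is therefore at most
$$\Big(\frac14+\frac1{20}+\frac1{20}\Big)K,$$
which is less than half the arrival rate.

The fraction of updates with $X_u<T/2$ is $\sum_{j<T/2}j/T^2\le1/8$. So at least a quarter of all updates have both $X_u\ge T/2$ and delay greater than $W$. Each contributes at least $WT/2$ to the double sum in (1). Since a node generates $1/T$ updates per slot,
$$\Gamma\ge W/8\ge c\,\varepsilon^{-2}.\qquad∎$$

### F. Proof of Theorem 2

We have $\Delta_0(T)=7T/12+O(1)$. Suppose first that $1-N/T\in[\varepsilon_*,1/2]$, and write $T=N+x$. By Theorem 1, the offline optimum for this frame length is
$$\frac7{12}N+\frac7{12}x+\Theta\Big(\frac{N^2}{x^2}\Big)+O(1).$$
Its minimum is $\frac7{12}N+\Theta(N^{2/3})$, and every minimizer has $x=\Theta(N^{2/3})$.

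The other frame lengths do worse. If $T>2N$, then $\bar\Delta\ge7N/6-1$. If $1-N/T<\varepsilon_*$, then either $\bar\Delta=\infty$, or (10) and the lower bound of Appendix E give
$$\bar\Delta\ge\frac7{12}N-O(\sqrt N\ln N)+\frac{cN}{\ln^2N}.$$

The offline lower bound also applies to causal schedules. For the causal upper bound, use part 3 of Theorem 1 with $T=\lceil N+N^{2/3}\ln N\rceil$. ∎
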